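# Strong Solvability of Linear Programs with Inexact Columns at Polynomial Cost per Weakly Feasible Basis

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

Let the columns and the right-hand side of a linear program in standard form vary independently in rational polytopes, for instance in intervals. We decide whether all resulting problems are feasible in time polynomial in the input length and linear in $\beta$, the number of bases that support a nonnegative solution for some choice of the data. For interval data this replaces the $2^m$ extremal subsystems of Rohn's test. To decide whether all the problems have a finite optimum, only bases reaching the worst optimal value have to be counted. Under the strong exponential time hypothesis, $\beta$ cannot be replaced by $\beta^{1-\delta}$ for any $\delta>0$.

Die Spalten und die rechte Seite eines linearen Programms in Standardform mögen unabhängig voneinander in rationalen Polytopen variieren. Ob alle so entstehenden Aufgaben zulässig bzw. lösbar sind, wird in einer Zeit entschieden, die polynomial in der Eingabelänge und linear in der Anzahl der schwach zulässigen Basen ist. Unter der starken Exponentialzeithypothese läßt sich der Exponent dieser Anzahl nicht verkleinern.

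## 1. Introduction

We consider the problem

$$\max\{c^Tx \mid Ax=b,\ x\ge 0\} \tag{1}$$

with an $m$ by $n$ matrix $A$, whose data are only known to lie in given sets. Its constraints are *strongly feasible* if they can be satisfied for every choice of the data. The problem is *strongly solvable* if it always has a finite optimum.

For interval data, Rohn [1] reduced the first property to the feasibility of $2^m$ extremal subsystems, and the second to the first and one more linear program. Strong feasibility is co-NP-hard [2], and the extension of the test to mixed systems [3] is again exponential in the number of equations. Matters simplify under basis stability, which is itself expensive to verify [4].

We show that the cost can be charged to bases instead of extremal subsystems. Each column may range over a rational polytope, independently of the other columns and of $b$. Let $L$ be the input length. A basis will be a maximal set of columns that is linearly independent for some choice of the data. Let $\beta$ count the bases that support a nonnegative solution for some, possibly different, choice. Without any assumption on rank, boundedness or degeneracy, we prove that

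(a) strong feasibility can be decided in time $\mathrm{poly}(L)(\beta+1)$, and the exponent of $\beta$ is optimal under the strong exponential time hypothesis;

(b) strong solvability can be decided, and the worst optimal value then computed, in time $\mathrm{poly}(L)(\beta^*+1)$, where $\beta^*\le\beta$ counts only the bases that reach this value.

This gives polynomial algorithms for classes in which both $m$ and $n-m$ are unbounded. In general $\beta$ may exceed $2^m$. For interval data one can run both tests in parallel and obtain the smaller bound.

Several ideas are borrowed. Searching through neighbouring bases is classical for an exact matrix [5], and Jansson and Rump [6] used it to enclose solutions of interval problems. Grossmann and Floudas [7] replaced the vertices of the data box by active sets. For an inexact matrix, a set of active constraints no longer determines a Farkas vector by linear algebra. We recover the vector by reversing the constraints, a device of Ueing [8] (see also [9]), after making the columns inexact one at a time. Our deletion of columns resembles facial reduction [10] and the autarky reductions used for Boolean formulas of fixed deficiency [11].

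Sections 2 and 3 deal with (a) and (b), respectively.

## 2. Strong Feasibility

Let $K_0,K_1,\dots,K_n\subset\mathbb R^m$ be nonempty polytopes. Each is given by rational linear inequalities with a bounded solution set, possibly in auxiliary variables that are projected out. This covers intervals, and also affine dependence on interval parameters within a column.

A *subsystem* is a system $Ax=b$ with $b\in K_0$ and columns $a_j\in K_j$. It is a *vertex subsystem* if all these vectors are vertices of their polytopes. By a solution we always mean a nonnegative one, and a subsystem is *feasible* if it has a solution.

We use the standard facts about rational polyhedra [12]. Vertices have polynomial size, and lexicographic optima, affine hulls and relative interior points can be computed in polynomial time. We also use two linearizations.

(L1) By duality, the condition $\max\{a^Ty\mid a\in K_j\}\le t$ is a linear system in $y$, $t$ and auxiliary variables.

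(L2) The condition $x_j\ge0$, $w_j\in x_jK_j$ is a linear system, obtained by multiplying the right-hand sides in the description of $K_j$ by $x_j$ (cf. [13, Ch. 22]).

Call $J\subset\{1,\dots,n\}$ *independent* if the vectors $a_j$, $j\in J$, are linearly independent for some choice $a_j\in K_j$. A single choice serves all independent sets, since finitely many polynomials, none vanishing identically on a convex set, have a common non-root in it. Hence the independent sets form a matroid, whose rank $r$ is the largest rank of $A$. Its bases are our *bases*.

By multilinearity, $J$ is independent exactly when linearly independent vectors can be picked, one for each $j\in J$, from fixed bases of the spaces $\operatorname{span}K_j$. This is an intersection problem for a linear matroid and a partition matroid, and is solvable in polynomial time [14].

Call $J$ *weakly feasible* if some subsystem has a solution with support in $J$. This says that $\sum_{j\in J}w_j\in K_0$ for some $w_j$ as in (L2), so it is tested by one linear program. Let $\beta$ be the number of weakly feasible bases.

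**Theorem 1:** *Strong feasibility can be decided in time $\mathrm{poly}(L)(\beta+1)$. If it fails, an infeasible vertex subsystem is found within the same time.*

The proof needs two lemmas.

**Lemma 1:** *All weakly feasible bases can be listed in time $\mathrm{poly}(L)(\beta+1)$.*

*Proof:* Join two weakly feasible bases if they differ by the exchange of one index. The neighbours of a basis can be found in polynomial time. So can a first weakly feasible basis, if there is one: find a feasible subsystem by (L2), take a vertex of its solution polyhedron, and extend the support to a basis. It therefore suffices to prove that the graph is connected.

First fix a subsystem and consider the bases supporting a solution of it. Each contains the support of a vertex of its solution polyhedron. The support of any vertex is independent, and the bases containing it are connected by exchanges.

Let $S,S'$ be the supports of two adjacent vertices. The columns indexed by $S\cup S'$ have a one-dimensional space of dependencies. So in the matroid, $S\cup S'$ is either independent, and then lies in a basis, or contains a unique circuit $C$. In the latter case take $k\in C\setminus S$ and $k'\in C\setminus S'$, and extend $(S\cup S')\setminus\{k\}$ to a basis $B$. Then $B\supset S$, and $(B\cup\{k\})\setminus\{k'\}$ is a basis containing $S'$. The vertices of a pointed polyhedron are connected by its edges. Hence all bases supporting a solution of the fixed subsystem lie in one component.

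Now let bases $J,J'$ support solutions $x,x'$ of subsystems $Ax=b$ and $A'x'=b'$. For $\tau\in[0,1]$ put $x(\tau)=(1-\tau)x+\tau x'$, $b(\tau)=(1-\tau)b+\tau b'$, and

$$a_j(\tau)=\frac{(1-\tau)x_ja_j+\tau x'_ja'_j}{x_j(\tau)}\qquad\text{if } x_jx'_j>0 .$$

Put $a_j(\tau)=a_j$ if $x'_j=0$, and $a_j(\tau)=a'_j$ if $x_j=0<x'_j$. This is a continuous path of subsystems with $A(\tau)x(\tau)=b(\tau)$.

Let $\rho=\max(\|x\|_1,\|x'\|_1)$. For a basis $B$, let $T_B$ be the set of $\tau$ at which the subsystem has a solution of $1$-norm at most $\rho$ with support in $B$. These sets are closed. They cover $[0,1]$, because the least $1$-norm of a solution is attained at a vertex. If two of them meet, their bases lie in one component by the first part. Since $[0,1]$ is connected, $0\in T_J$ and $1\in T_{J'}$, the bases $J$ and $J'$ lie in one component, Q.E.D.

The second lemma concerns arbitrary nonempty compact convex sets $P_1,\dots,P_N\subset\mathbb R^d$, $d\ge1$. Put $h_j(y)=\max\{a^Ty\mid a\in P_j\}$. Call $y\ne0$ a *separator* if $h_j(y)\ge0$ for all $j$.

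Fix points $p_j\in P_j$. For $0\le i\le N$ let $h^i_j=h_j$ if $j\le i$, and $h^i_j(y)=p_j^Ty$ if $j>i$. For $i\ge1$ and a set $I$ of $d-1$ indices different from $i$, consider the convex problem

$$\operatorname{lexmin}\{(h_i(y),y_1,\dots,y_d)\mid p_i^Ty=-1,\ h^i_j(y)\le0\ (j\in I)\}. \tag{2}$$

Its inequalities point in the direction opposite to those defining a separator.

**Lemma 2:** *Suppose that no $y\neq 0$ satisfies $p_j^Ty\ge0$ for all $j$. If a separator exists, then there are $i$ and $I$ such that*

*(i) problem (2) has an optimal solution, and this solution is a separator;*

*(ii) some vectors $q_j\in P_j$, $j\in I\cup\{i\}$, have rank $d-1$ and a nontrivial nonnegative linear dependency.*

*Proof:* Let $i$ be the least index for which some $y\ne0$ satisfies $h^i_j(y)\ge0$ for all $j$. By the assumptions, $1\le i\le N$. By minimality, $p_i^Ty<0$ for every nonzero $y$ in the closed cone $\{y\mid h^i_j(y)\ge0\ (j\ne i)\}$. Therefore

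$$Y=\{y\mid p_i^Ty=-1,\ h^i_j(y)\ge0\ (j\ne i)\}$$

is compact, and it contains a point with $h_i(y)\ge0$. Let $y^*$ maximize $(h_i(y),y)$ lexicographically over $Y$. Then $h_i(y^*)\ge0$, and $y^*$ is a separator because $h_j\ge h^i_j$.

Choose $q_j\in P_j$ with $q_j^Ty^*=h^i_j(y^*)$, taking $q_j=p_j$ for $j>i$. Then $q_j^Ty\le h^i_j(y)$ for all $y$. Thus

$$Y'=\{y\mid p_i^Ty=-1,\ q_j^Ty\ge0\ (j\ne i)\}$$

is a polytope with $y^*\in Y'\subset Y$, and $y^*$ maximizes $(q_i^Ty,y)$ lexicographically over $Y'$. Consequently $y^*$ is a vertex of $Y'$. For all small $\eta>0$ it maximizes $g_\eta^Ty$ over $Y'$, where $g_\eta=q_i+(\eta,\eta^2,\dots,\eta^d)^T$.

By duality and Carathéodory's theorem, there is a set $I$ of $d-1$ constraints active at $y^*$ such that $p_i$ and the $q_j$, $j\in I$, form a basis of $\mathbb R^d$ and

$$g_\eta+\sum_{j\in I}\lambda_jq_j+\tau p_i=0,\qquad \lambda_j\ge0,\quad \tau\in\mathbb R. \tag{3}$$

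Fix a set $I$ that occurs for a sequence of values $\eta\to0$.

The point $y^*$ is feasible in (2), since $h^i_j(y^*)=q_j^Ty^*=0$ for $j\in I$. Let $y$ be any feasible point of (2). Then $q_j^Ty\le0$ for $j\in I$, so (3) gives

$$g_\eta^T(y-y^*)=-\sum_{j\in I}\lambda_jq_j^Ty\ge0$$

along the sequence. Hence, in the lexicographic order,

$$(h_i(y),y)\ \ge\ (q_i^Ty,y)\ \ge\ (q_i^Ty^*,y^*)=(h_i(y^*),y^*).$$

This proves (i).

As $\eta\to0$, the coefficients in (3) converge, and we get $q_i+\sum_{j\in I}\lambda_jq_j+\tau p_i=0$ with $\lambda_j\ge0$. Multiplication by $y^*$ gives $\tau=h_i(y^*)\ge0$. Replacing $q_i$ by $(q_i+\tau p_i)/(1+\tau)\in P_i$ yields (ii), Q.E.D.

*Proof of Theorem 1:* We list the weakly feasible bases by Lemma 1 and proceed in four steps.

*Homogenization.* Choose a positive integer $R$ of polynomial size such that every feasible vertex subsystem has a solution with $\|x\|_1\le R$. In $\mathbb R^{m+1}$ put

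$$Q_0=(-K_0)\times\{-R\},\qquad Q_j=K_j\times\{1\}\ \ (1\le j\le n),\qquad Q_{n+1}=\{(0,1)\}.$$

Take one point from each $Q_j$. In any nontrivial nonnegative dependency among these points, the point of $Q_0$ has a positive coefficient. So such a dependency exists exactly when the corresponding subsystem has a solution with $\|x\|_1\le R$.

*Shrinking.* Compute a rational relative interior point $p_j$ of each $Q_j$. Choose a positive integer $R'$ of polynomial size with the following property. Whenever $E\subset\{0,\dots,n+1\}$, the $v_j$ are vertices of $Q_j$, and the system $v_j^Ty\ge1$ $(j\in E)$ is solvable, it is satisfied by some $y$ with $|p_j^Ty|\le R'$ for all $j$. Put

$$\varepsilon=1/(R'+2),\qquad P_j=(1-\varepsilon)Q_j+\varepsilon p_j .$$

Each $P_j$ lies in the relative interior of $Q_j$. For nonempty $E$, let $V_E$ be the linear span of the sets $Q_j$, $j\in E$. An *$E$-separator* is a separator of the family $(P_j)_{j\in E}$ that lies in $V_E$.

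We claim that if strong feasibility fails, then every nonempty $E$ has an $E$-separator. An infeasible subsystem and Gordan's theorem give a linear form that is positive somewhere on each $Q_j$, hence at a vertex $v_j$ of each $Q_j$. Take $y$ as in the choice of $R'$. For $j\in E$,

$$((1-\varepsilon)v_j+\varepsilon p_j)^Ty\ge1-\varepsilon-\varepsilon R'>0 .$$

The orthogonal projection of $y$ onto $V_E$ is therefore an $E$-separator.

*Finding a separator.* Given $E\neq\emptyset$, we find an $E$-separator or establish that there is none. Let $d=\dim V_E\ge1$, and let the columns of $W$ be a rational basis of $V_E$. Write $y=Wz$ and replace each point $a$ by $W^Ta$. Since $W^T$ is injective on $V_E$, this preserves ranks and dependencies and puts us in the setting of Lemma 2.

First use linear programming to look for a nonzero $y\in V_E$ with $p_j^Ty\ge0$ for all $j\in E$. Such a vector is an $E$-separator.

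Suppose there is no such vector, but an $E$-separator exists. Let $i,I$ be as in Lemma 2, and put $F=I\cup\{i\}$ and $J=F\cap\{1,\dots,n\}$. By (ii), $0\in F$. Dropping the last coordinate of the $q_j$ gives vectors $a_j\in K_j$ $(j\in J)$ and $-b\in -K_0$, where $b$ is a nonnegative combination of these $a_j$. Dropping one coordinate lowers the rank by at most one, so the $a_j$ have rank at least $d-2$.

Express $b$ as a nonnegative combination of linearly independent $a_j$. Extend their indices to an independent subset of $J$ with at least $d-2$ elements, and then to a basis $B$. This basis is weakly feasible, and

$$|B\cap F|\ge d-2,\qquad |F|=d,\qquad |B\cap E|\le d .$$

The last inequality holds because $B\cap E$ is independent and $Q_j\subset V_E$ for $j\in E$. As $F\subset E$, the set $F$ arises from $B\cap E$ by at most two deletions and two insertions.

We therefore run through all listed bases $B$, all $d$-element sets $F\subset E$ arising in this way, and all $i\in F$. For each of these $O(n^5\beta)$ choices we solve (2) with $I=F\setminus\{i\}$, which is a lexicographic linear program by (L1). If it has an optimum, we test whether that optimum is an $E$-separator. If no choice succeeds, there is no $E$-separator.

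*Deleting columns.* Start with $E=\{0,\dots,n+1\}$. If there is no $E$-separator, the claim above shows that the system is strongly feasible, and we stop.

Otherwise let $y$ be an $E$-separator. For $j\in E$, the form $a\mapsto a^Ty$ is nonnegative at a relative interior point of $Q_j$. So it either vanishes on $Q_j$ or is positive at some vertex $v_j$. The second case occurs for at least one $j$, since $0\ne y\in V_E$. For every such $j$, record $v_j$ and delete $j$ from $E$. Then repeat.

If we never stop, $E$ becomes empty after at most $n+2$ rounds. Consider then a nonnegative dependency among the recorded vertices. Multiplication by the first separator shows that the coefficients of the vertices recorded in the first round vanish. The second separator does the same for the second round, and so on. Thus the dependency is trivial. The corresponding vertex subsystem has no solution with $\|x\|_1\le R$, and by the choice of $R$ it is infeasible.

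Each round takes time $\mathrm{poly}(L)(\beta+1)$, Q.E.D.

*Note:* For interval data, the signs of a Farkas vector of the subsystem found determine an infeasible extremal subsystem, as in the proof of [1, Theorem 1].

**Corollary:** *Suppose that $s$ of the variables are positive in every solution of every subsystem. If $r-s$ is bounded by a constant, then strong feasibility can be decided in polynomial time.*

*Proof:* Every weakly feasible basis contains these $s$ indices. So either $\beta=0$ or $\beta\le\binom{n-s}{r-s}\le n^{r-s}$, Q.E.D.

*Note:* Consider an input–output system $u=Mu+Gz+f$ in variables $u,z\ge0$, with interval data $M\ge0$, $G\ge0$, $f>0$. Add $q$ arbitrary interval equations in $u$ and $z$. Every solution has $u>0$, so $\beta\le n^q$. For fixed $q$ the test is polynomial, however large the dimensions of $u$ and $z$ are, although there may be $2^m$ different extremal subsystems. The bound $\beta\le\binom nr$ also covers polytopal columns with bounded $r$ or bounded $n-r$.

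We next show that the dependence on $\beta$ is the right one. The strong exponential time hypothesis [15] states that there is no $\gamma>0$ such that, for every $w$, satisfiability of formulas with $\nu$ variables and at most $w$ literals per clause can be decided in time $O(2^{(1-\gamma)\nu})$.

**Theorem 2:** *Under this hypothesis, there are no constants $\kappa$ and $\delta>0$ for which strong feasibility can be decided in time $O(L^\kappa(\beta+1)^{1-\delta})$, even if $A$ is exact and $b$ is an interval vector.*

*Proof:* Suppose such constants exist. We may assume $\kappa\ge2$ and $\delta\le1$. Fix an integer $g\ge4\kappa/\delta$.

Take a formula with $\nu$ variables and $\mu$ distinct clauses of width at most $w$. Split the variables into $g$ groups of nearly equal size. A *term* $\omega$ is a clause together with an assignment of its $w_\omega$ variables that satisfies it. For an assignment $\alpha$ of one group, let $t_{\omega\alpha}$ be the number of variables to which $\omega$ and $\alpha$ both assign the same value. Consider the following system in nonnegative variables $x_\omega,z_i,u_\alpha,u_0$:

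$$\begin{aligned}
x_\omega&=[0,1] &&\text{for each term }\omega,\\
z_i-\sum_\omega t_{\omega\alpha}x_\omega-u_\alpha&=0 &&\text{for each group } i \text{ and each assignment }\alpha\text{ of it},\\
\sum_i z_i-\sum_\omega(w_\omega-1)x_\omega+u_0&=\mu-1 .
\end{aligned}$$

For an assignment $\sigma$ of all variables, let $t_\omega(\sigma)$ count its agreements with $\omega$. For given $x$, the least value of $\sum_i z_i$ permitted by the second line is $\max_\sigma\sum_\omega t_\omega(\sigma)x_\omega$. So the system is strongly feasible exactly when

$$\sum_\omega\bigl(t_\omega(\sigma)-w_\omega+1\bigr)x_\omega\le\mu-1$$

for all $\sigma$ and all $x_\omega\in[0,1]$. The coefficient of $x_\omega$ is $1$ if $\sigma$ extends $\omega$, and nonpositive otherwise. The maximum over $x$ is thus the number of clauses satisfied by $\sigma$. Hence strong feasibility is equivalent to unsatisfiability.

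The matrix has full row rank, $n-m=g$, and $n=O(2^{\nu/g})$ for fixed $w$. Therefore $\beta\le\binom ng=O(2^\nu)$ and $L=O(2^{2\nu/g})$. The assumed algorithm decides satisfiability in time $O(2^{(1-\delta/2)\nu})$ for every $w$, contrary to the hypothesis, Q.E.D.

*Note:* The independence of different columns cannot be dropped from Theorem 1 unless P = NP. For a graph and parameters $\pi_v\in[0,1]$, take the equations $x_v=\pi_v$ and $x_0+\sum_{uv}(x_u+x_v-2\pi_ux_v)=k$, the sum being over the edges. This square system has a single basis. It is strongly feasible exactly when no cut has more than $k$ edges, which is co-NP-hard to decide.

## 3. Strong Solvability

Now let each pair $(a_j,c_j)$ range over a polytope in $\mathbb R^{m+1}$, given as before, whose projection onto the first $m$ coordinates is $K_j$. Each choice of the data gives a *subproblem* (1).

Let $\theta^*$ be the infimum of the optimal values of all subproblems, an infeasible one having value $-\infty$ and an unbounded one $+\infty$. Let $\beta^*$ be the number of bases that support, in some subproblem, a solution $x$ with $c^Tx\ge\theta^*$. Clearly $\beta^*\le\beta$. Neither $\theta^*$ nor $\beta^*$ is assumed to be known.

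**Theorem 3:** *Strong solvability can be decided in time $\mathrm{poly}(L)(\beta^*+1)$. If it holds, $\theta^*$ is computed exactly within the same time.*

*Proof:* By (L2), one linear program decides whether $Ax=0$, $c^Tx=1$, $x\ge0$ is solvable for some choice of the data. This is the counterpart of condition (iii) in [1, Theorem 3]. If it is solvable, some subproblem is infeasible or unbounded, and we stop. From now on no subproblem is unbounded, so strong solvability is equivalent to strong feasibility.

For rational $\theta$, consider the system

$$Ax=b,\qquad c^Tx-x_{n+1}=\theta . \tag{4}$$

It is of the kind treated in Section 2, and it is strongly feasible exactly when $\theta\le\theta^*$.

We claim that for $\theta\ge\theta^*$ it has at most $(n+1)\beta^*$ weakly feasible bases. Let $B^+$ be one of them and put $J=B^+\setminus\{n+1\}$. The largest rank in (4) is $r+1$, so $|B^+|=r+1$. Deleting the last row shows that $J$ has rank $r$ in the matroid of the original system. Some subproblem has a solution with support in $J$ and value at least $\theta$. As this subproblem is not unbounded, it has a vertex solution with the same two properties. The support of that vertex extends within $J$ to a basis $B$, which is counted by $\beta^*$. Since $B^+$ consists of $B$ and one further index, the claim follows.

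Thus, for $\theta\ge\theta^*$ of polynomial size, the algorithm of Theorem 1 handles (4) in time $\mathrm{poly}(L)(\beta^*+1)$.

Suppose the problem is strongly solvable, and let $\theta_0$ be the least optimal value of a subproblem whose data are vertices. All vertex subsystems of (4) are feasible for $\theta=\theta_0$, so Theorem 1 gives $\theta^*=\theta_0$. We can therefore compute in advance an integer $D$ of polynomial size such that, in the strongly solvable case, $\theta^*$ is a fraction whose absolute value and denominator are at most $D$.

For $T=1,2,4,\dots$ we perform the following stage, cutting off each call of Theorem 1 after $T$ steps.

1. Test $Ax=b$ for strong feasibility. If the call ends with a negative answer, report that the problem is not strongly solvable and stop.
2. Put $l=-D$ and $u=D+1$. While $u-l\ge D^{-2}$, test (4) with $\theta=(l+u)/2$. If the call ends with a negative answer, put $u=\theta$. If it ends positively or is cut off, put $l=\theta$.
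3. The interval $[l,u)$ now contains at most one fraction $\theta$ with denominator at most $D$. If there is one, find it by continued fractions [12] and test (4) with it. If the call ends positively, report strong solvability with $\theta^*=\theta$ and stop.

A report in step 1 is clearly correct. A report in step 3 rests on a completed test, which proves strong feasibility and $\theta\le\theta^*$. Also $\theta^*<u$, since $u$ is lowered only after a completed negative test. So $\theta$ and $\theta^*$ both lie in $[l,u)$ and have denominators at most $D$, whence they coincide.

It remains to bound $T$. If the problem is not strongly solvable, then $\theta^*=-\infty$ and $\beta^*=\beta$, so step 1 stops once $T$ reaches $\mathrm{poly}(L)(\beta^*+1)$. If it is strongly solvable, then for such $T$ every test of (4) with $\theta\ge\theta^*$ is completed. Step 2 then preserves $l\le\theta^*<u$, and step 3 stops with $\theta=\theta^*$. Each stage makes polynomially many calls, and the values of $T$ grow geometrically, Q.E.D.

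*Note:* Bases whose solutions all have value below $\theta^*$ do not affect the bound, however numerous they are. In particular, the Corollary holds for strong solvability with $s$ counting the variables that are positive in every solution of value at least $\theta^*$.

## References

[1] Rohn, J.: Strong solvability of interval linear programming problems. Computing 26, 79–82 (1981).

[2] Rohn, J.: Linear programming with inexact data is NP-hard. Z. Angew. Math. Mech. 78, Suppl. 3, S1051–S1052 (1998).

[3] Hladík, M.: Weak and strong solvability of interval linear systems of equations and inequalities. Linear Algebra Appl. 438, 4156–4165 (2013).

[4] Hladík, M.: How to determine basis stability in interval linear programming. Optim. Lett. 8, 375–389 (2014).

[5] Gal, T., Nedoma, J.: Multiparametric linear programming. Management Sci. 18, 406–422 (1972).

[6] Jansson, C., Rump, S. M.: Rigorous solution of linear programming problems with uncertain data. Z. Oper. Res. 35, 87–111 (1991).

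[7] Grossmann, I. E., Floudas, C. A.: Active constraint strategy for flexibility analysis in chemical processes. Comput. Chem. Engng. 11, 675–693 (1987).

[8] Ueing, U.: A combinatorial method to compute a global solution of certain non-convex optimization problems. In: Numerical methods for non-linear optimization (Lootsma, F. A., ed.). London: Academic Press 1972.

[9] Hillestad, R. J., Jacobsen, S. E.: Reverse convex programming. Appl. Math. Optim. 6, 63–78 (1980).

[10] Borwein, J. M., Wolkowicz, H.: Facial reduction for a cone-convex programming problem. J. Austral. Math. Soc. Ser. A 30, 369–380 (1981).

[11] Fleischner, H., Kullmann, O., Szeider, S.: Polynomial-time recognition of minimal unsatisfiable formulas with fixed clause-variable difference. Theoret. Comput. Sci. 289, 503–516 (2002).

[12] Schrijver, A.: Theory of linear and integer programming. Chichester: Wiley 1986.

[13] Dantzig, G. B.: Linear programming and extensions. Princeton: Princeton University Press 1963.

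[14] Edmonds, J.: Matroid intersection. Ann. Discrete Math. 4, 39–49 (1979).

[15] Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. System Sci. 62, 367–375 (2001).
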